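# Forward and Backward Passes Compete for Redundancy in Linearly Coded Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** In coded neural network training, one stored encoding of a weight matrix must serve a forward product, a transposed product and a rank-one update. If each node holds a $1/P$ fraction of the matrix, split over a square grid, CodeNet corrects $t$ errors in each product with $P+4t\sqrt P$ nodes. We determine how far this can be improved when encoding and decoding are linear, arithmetic is exact, and each node performs one product per pass and one rank-one update.

(i) We construct a real code with at most $P+4t+3\sqrt P$ nodes.

(ii) For block codes that update with the same coded vectors that they multiply, as CodeNet does, we prove that the two recovery thresholds on $\hat P<2P$ nodes satisfy $K_fK_b\ge P\hat P$. On a square grid, their best common threshold is the geometric mean $\sqrt{P\hat P}$ to within $2\sqrt P$, and one error requires exactly $P+2\sqrt P$ nodes.

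(iii) For arbitrary linear encoders on a square grid, the optimal redundancy is $\Theta(\sqrt P+t)$. It is $(4+o(1))t$ when $\sqrt P\ll t\ll P$, twice what either product needs alone.

(iv) This penalty comes from the update. Without it, both thresholds can be $(1+o(1))P$ along an infinite sequence of $P$.

## I. Introduction

A Reed–Solomon code corrects $t$ errors with $2t$ redundant symbols. Coded computing extends this to a distributed matrix-vector product: beyond an overhead that depends only on how the matrix is partitioned, each error costs two nodes [3]. Training asks more of a code. The weight matrix is multiplied from the right, multiplied from the left, and then changed. Storing a second encoding, or encoding again after each change, would be expensive.

Dutta, Bai, Low and Grover met these three demands with CodeNet [1]. They arrange the blocks of the matrix in a grid, with parity rows for the forward product and parity columns for the backward product. Every node updates its block from two coded vectors. Each correctable error, however, costs two full rows and two full columns, and the parity nodes of one pass are idle in the other.

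This design raises two questions. Must the cost of an error grow with the grid? And can the two passes share their redundancy? We show that the cost need not grow, but that linear strategies of this kind can share very little.

**Summary of results.** The table gives node counts for $t$ errors per pass on a $\sqrt P\times\sqrt P$ partition. *Linear strategies* and the subclass of *matched block strategies* are defined in Section II. All the constructions in the table belong to the subclass.

| Strategy or bound | Nodes |
|---|---|
| CodeNet [1] | $P+4t\sqrt P$ |
| Generalized PolyDot [2] | $2P-\sqrt P+2t$ |
| Earlier lower bound, block codes [3] | $P+\sqrt P-1+2t$ |
| Cyclic strategy (Theorem 1) | at most $P+4t+3\sqrt P$ |
| Exact optimum for $t=1,2$, matched block strategies (Corollary 1) | $P+2\sqrt P+2t-2$ |
| Lower bound, all linear strategies (Corollary 2) | $P+\max\{\sqrt P/3,\ 2t,\ 4t-432t^2/P\}$ |

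### A. Related Works

Checksums for matrix computations go back to Huang and Abraham [4]. For a single product with an $m\times n$ partition, Yu, Maddah-Ali and Avestimehr proved that the optimal threshold of block-linear codes is $mn+n-1$ [3, Theorem 2].

The closest work on both products is the Generalized PolyDot strategy [2]. It stores evaluations of $\sum_{i,j} W_{ij}u^iv^j$. Substituting $u=v^n$ gives the optimal forward threshold, but a backward threshold of $2mn-n$. Substituting $v=u^m$ reverses the imbalance. We know of no published strategy of this type that improves on the better of [1] and [2], and no published converse that couples the two passes.

Our construction uses roots of unity, so that exponents wrap around. Hofmeister, Bitar and Wachter-Zeh use this device for private matrix multiplication [5]. Their code for two colluding workers has the same modulus and the same pair of exponent steps as ours with $L_1=n+1$ and $L_2=m+1$. Encoding with orthogonal polynomials or rotations appears in [6], [7].

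Componentwise products of codes are used for converses in [8], and sumset inequalities in [9]. We rely on a linear form of Ruzsa's Plünnecke inequality for different summands [10]. We prove it by the method of Petridis [11], which Lecouvey carried over to vector spaces [12]. We also use Kneser's theorem for codes [13] and a shortening argument in the style of [14].

### B. Key Novelties

(i) **One code with two polynomial descriptions.** The forward outputs lie in a Reed–Solomon code in one variable. The backward outputs lie in a Reed–Solomon code in another, whose values are a permutation of the first.

(ii) **A product law.** For matched block strategies with rate $P/\hat P>1/2$, the rate is at most the *product* of the two Singleton bounds $K_f/\hat P$ and $K_b/\hat P$. Treating the passes separately gives only their minimum.

(iii) **A converse driven by the update.** A rank-one update forces the parity checks of each pass to annihilate a second code of full dimension. This limits the overlap of the two sets of checks, whatever linear encoders are used.

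## II. Background and Problem Formulation

### A. Background: Primary Operations of a Layer

Fix a layer with weights $W\in\mathbb R^{mp\times nq}$, and put $P=mn$. An iteration has three expensive steps, labelled as in [1].

- **[O1]** Compute $Wx$ for the layer input $x$.
- **[O2]** Compute $W^T\delta$ for the backpropagated vector $\delta$.
- **[O3]** Replace $W$ by $W+\eta\,\delta x^T$.

Nonlinearities act on decoded vectors, so layers can be treated separately. We write $W_{ij}$ for the $p\times q$ blocks of $W$, and $x_j\in\mathbb R^q$, $\delta_i\in\mathbb R^p$ for the sub-vectors.

### B. Parallelization Schemes

There are $\hat P=P+r$ nodes. Each stores one $p\times q$ matrix and runs the three steps on it.

**Definition 1.** A *linear strategy* assigns to node $k$ matrices $A_k,V_k\in\mathbb R^{q\times nq}$ and $B_k,U_k\in\mathbb R^{p\times mp}$. The node stores $\widetilde W_k=U_kWV_k^T$. It returns $\widetilde W_kA_kx$ in O1 and $\widetilde W_k^TB_k\delta$ in O2. In O3 it adds $\eta(U_k\delta)(V_kx)^T$ to its matrix.

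Since outer products span all matrices, $U_kWV_k^T$ is the only linear encoding of $W$ that this update maintains.

**Definition 2.** A *block strategy* is a linear strategy whose four encoders take scalar combinations of sub-vectors. In particular,
$$A_kx=\sum_j a_{k,j}x_j,\qquad B_k\delta=\sum_i b_{k,i}\delta_i$$
for some $a_k\in\mathbb R^n$ and $b_k\in\mathbb R^m$. It is *matched* if $V_k=A_k$ and $U_k=B_k$. More generally, we call it matched if the coefficient vectors of $V_k$ and $U_k$ are $Ra_k$ and $R'b_k$, for invertible matrices $R,R'$ that do not depend on $k$.

Replication is matched. So is CodeNet once its idle nodes also return their products, which can only help. Generalized PolyDot is matched, with $R$ and $R'$ reversing the order of the sub-vectors.

**Definition 3.** The *forward threshold* $K_f$ is the least $K$ such that, for every set of $K$ nodes, some fixed linear function of their O1 outputs equals $Wx$ for all $W,x$. The *backward threshold* $K_b$ is defined likewise for O2. We require $K_f,K_b\le\hat P$, and put
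$$s_f=\hat P-K_f,\qquad s_b=\hat P-K_b.$$
A strategy is *$t$-resilient* if $s_f,s_b\ge2t$.

The matrices stored at any $K_f$ or $K_b$ nodes determine $W$. Hence $K_f,K_b\ge P$ and $s_f,s_b\le r$.

### C. Assumptions

Arithmetic is exact, and encoding and decoding are reliable, as in Error Model 1 of [1]. In each pass at most $t$ nodes return wrong outputs. This count includes nodes whose stored matrix was damaged earlier.

A $t$-resilient strategy corrects such errors. Indeed, two valid output tuples within distance $t$ of the received one agree on at least $\hat P-2t$ nodes, so they decode to the same product.

For block strategies with $q\ge n$ and $p\ge m$, resilience is also necessary, whatever decoder is used. Fix $x$ with independent sub-vectors, so that the products $W_{ij}x_{j'}$ are arbitrary vectors. If $s_f<2t$, some $W$ with $Wx\ne0$ has at most $2t$ nonzero outputs. Under $t$ errors it cannot be distinguished from $W=0$. The backward pass is the same.

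### D. Goal

We seek the possible triples $(\hat P,K_f,K_b)$, and in particular the least $\hat P$ that admits a $t$-resilient strategy.

## III. Main Results

### A. Error Tolerance with Fewer Nodes

**Theorem 1 (Cyclic strategy).** *Let $L_1\ge n$ and $L_2\ge m$ be integers, and put*
$$K_1=L_1(m-1)+2n-1,\qquad K_2=L_2(n-1)+2m-1.$$
*Whenever $\max(K_1,K_2)\le\hat P\le L_1L_2+1$, there is a matched block strategy on $\hat P$ nodes with $K_f\le K_1$ and $K_b\le K_2$.*

Section IV gives the construction and its proof.

**Comparison with CodeNet.** The experiments of [1] use a $5\times4$ partition and 38 nodes to correct one error. With $(L_1,L_2)=(5,6)$, Theorem 1 corrects one error with 29 nodes and two with 31. For $m=n$, take $L_1=L_2=n+2$. The $P+4\sqrt P$ nodes that CodeNet needs for one error then correct $\lfloor(\sqrt P+3)/2\rfloor$ errors.

### B. A Product Law for the Two Thresholds

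**Theorem 2.** *Every matched block strategy satisfies the following.*

*(i) $K_fK_b\ge P\cdot\min(\hat P,\,2P-1)$.*

*(ii) If $s_f,s_b\ge s\ge1$, then $r\ge m+n+s-2$.*

The proof is in Appendix A. The cyclic strategy nearly attains (i) when $\hat P<2P$, and attains (ii) for small $s$.

**Corollary 1.** *For $P\le\hat P<2P$, the least value $K^\ast$ of $\max(K_f,K_b)$ over matched block strategies satisfies*
$$\sqrt{P\hat P}\ \le\ K^\ast\ \le\ \sqrt{P\hat P}+m+n-2 .$$
*For $t\in\{1,2\}$, the smallest $t$-resilient matched block strategy has exactly $P+m+n+2t-2$ nodes.*

*Proof.* The lower bounds are Theorem 2. Given $\kappa_f,\kappa_b\ge1$ with $\kappa_f\kappa_b=\hat P/P$, take $L_1=\lceil\kappa_fn\rceil$ and $L_2=\lceil\kappa_bm\rceil$. Then $L_1L_2\ge\hat P$, and
$$K_1\le\kappa_fP+m+n-2,\qquad K_2\le\kappa_bP+m+n-2. \tag{1}$$
Choose $\kappa_f=\kappa_b$. If the bound in (1) is at most $\hat P$, apply Theorem 1. Otherwise the uncoded strategy, padded with idle nodes, meets that bound.

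For the last statement take $L_1=n+1$ and $L_2=m+1$. Then $K_1=K_2=P+m+n-2$ and $L_1L_2+1=K_1+4$. ∎

Unequal $\kappa_f,\kappa_b$ reach the other points of the hyperbola $K_fK_b=P\hat P$ to within $m+n-2$ in each coordinate, provided the bounds in (1) are at most $\hat P$.

### C. Arbitrary Linear Encoders

One might try to evade Theorem 2 by mixing coordinates within sub-vectors, or by updating with unrelated encodings. Neither changes the leading term when $\sqrt P\ll t\ll P$.

**Theorem 3.** *Every linear strategy satisfies the following.*

*(i) $s_f+s_b\le r+27r^2/P$.*

*(ii) If $s_f,s_b\ge1$, then $r\ge\max(m,n)/3$.*

The proof is in Appendix B. Counting dimensions bounds each of $s_f$ and $s_b$ by $r$. Part (i) says that, at high rate, essentially the same bound holds for their sum.

**Corollary 2.** *For $m=n$ and $t\ge1$, the least redundancy $r^\ast$ of a $t$-resilient linear strategy satisfies*
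$$\max\{\sqrt P/3,\ 2t,\ 4t-432t^2/P\}\ \le\ r^\ast\ \le\ 4t+3\sqrt P .$$

*Proof.* If $r\le4t$, Theorem 3(i) gives $4t\le r+432t^2/P$. The other lower bounds are Theorem 3(ii) and $s_f\le r$.

For the upper bound take $L_1=L_2=n+g$, with $g=1+\lceil2t/n\rceil$. Then $K_1=K_2=P+(g+1)(n-1)$, and
$$L_1L_2+1-K_1=(g-1)n+g^2+g+2\ge2t.$$
So $\hat P=K_1+2t\le P+3n+4t$ is allowed in Theorem 1. ∎

### D. The Role of the Update

Suppose the weights never change. A node may then store any combination $\sum_{i,j}c_{k,ij}W_{ij}$, while still returning one product per pass with a scalar combination of sub-vectors.

**Theorem 4.** *Let $h\ge2$ and $m=n=h^{2h}$. For every $\hat P\ge(1+2/h)e^{1/h}P$, there is such a scheme for O1 and O2 with*
$$K_f,\ K_b\le(1+2/h)\,e^{1/h}P.$$

The proof is in Appendix C. In contrast, every linear strategy with $r\ge r_0=\lfloor P/54\rfloor$ has $\max(K_f,K_b)\ge P+r_0/4$. To see this, suppose both thresholds are at most $P+r_0$, keep only $P+r_0$ nodes, and apply Theorem 3(i). It gives $K_f+K_b\ge2P+r_0/2$. Thus the constant-factor loss is caused by the rank-one update.

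## IV. The Proposed Cyclic Strategy

### A. Some Notation

Let $\Lambda_d$ be the $d$ numbers from $-(d-1)/2$ to $(d-1)/2$ in unit steps. A function of $\theta$ *has frequencies in* $\Lambda$ if it is a linear combination of the functions $e^{\mathrm i\lambda\theta}$ with $\lambda\in\Lambda$.

Let $f_d(\theta)\in\mathbb R^d$ list $\sqrt2\cos\lambda\theta$ and $\sqrt2\sin\lambda\theta$ for the positive $\lambda\in\Lambda_d$, together with the constant $1$ if $d$ is odd. We use three facts.

- **(F1)** The entries of $f_d$ are linearly independent and have frequencies in $\Lambda_d$. Also $f_d(\theta+2\pi)=(-1)^{d-1}f_d(\theta)$.
- **(F2)** The entries of $f_df_d^T-I$ have integer frequencies $\nu$ with $0<|\nu|<d$. This follows from the product-to-sum formulas.
- **(F3)** A function with frequencies in $\Lambda_K$ is determined linearly by its values at any $K$ points distinct modulo $2\pi$. Multiplying it by $e^{\mathrm i(K-1)\theta/2}$ gives a polynomial of degree less than $K$ in $e^{\mathrm i\theta}$.

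### B. Layout of Nodes

Put $M=L_1L_2+1$. For $0\le k<\hat P$, node $k$ receives two angles,
$$\theta_k=2\pi k/M,\qquad \varphi_k=L_1\theta_k .$$
Since $\gcd(L_1,M)=1$, the angles in each list are distinct modulo $2\pi$. The choice of $M$ gives the reverse relation
$$\theta_k=2\pi k-L_2\varphi_k. \tag{2}$$
We take $a_k=f_n(\theta_k)$ and $b_k=f_m(\varphi_k)$, with $V_k=A_k$ and $U_k=B_k$.

### C. Strategy Description and Proof of Theorem 1

**1) Pre-processing.** Before training, node $k$ stores $\widetilde W_k=\sum_{i,j}b_{k,i}a_{k,j}W_{ij}$.

**2) Feedforward stage.** Node $k$ returns $y(\theta_k)$, where
$$y(\theta)=\sum_{i,j,j'}f_m(L_1\theta)_i\,f_n(\theta)_j\,f_n(\theta)_{j'}\,W_{ij}x_{j'}
=\sum_i f_m(L_1\theta)_i\,(Wx)_i+y_0(\theta).$$
By (F2), the remainder $y_0$ has frequencies $L_1\lambda+\nu$, with $\lambda\in\Lambda_m$ and $0<|\nu|<n$. Since $L_1\ge n$, none of them lies in $L_1\Lambda_m$.

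All frequencies of $y$ lie in $\Lambda_{K_1}$, so any $K_1$ outputs determine $y$ by (F3). Keeping the frequencies in $L_1\Lambda_m$ removes $y_0$, and (F1) then yields every $(Wx)_i$. This decoder is linear, and taking its real part makes it real. Hence $K_f\le K_1$.

**3) Backpropagation stage.** By (2) and (F1), $a_k=(-1)^{k(n-1)}f_n(-L_2\varphi_k)$. Up to this known sign, node $k$ returns $z(\varphi_k)$, where
$$z(\varphi)=\sum_{j,i,i'}f_n(-L_2\varphi)_j\,f_m(\varphi)_i\,f_m(\varphi)_{i'}\,W_{ij}^T\delta_{i'}
=\sum_j f_n(-L_2\varphi)_j\,(W^T\delta)_j+z_0(\varphi).$$
The frequencies of $z$ lie in $\Lambda_{K_2}$. Since $L_2\ge m$, those of $z_0$ avoid $L_2\Lambda_n$. Interpolating in $\varphi$ gives $K_b\le K_2$.

**4) Update stage.** The node already holds $A_kx$ and $B_k\delta$. Adding $\eta(B_k\delta)(A_kx)^T$ produces the encoding of $W+\eta\delta x^T$. This proves Theorem 1. ∎

**Example.** Take $m=n=2$ and $L_1=L_2=3$, so $M=10$. In each pass, and in that pass's own angle, the wanted product occupies the frequencies $\pm\frac32$. The remainder occupies $\pm\frac12$ and $\pm\frac52$. Any six outputs suffice, so eight nodes correct one error. The corresponding example in [1] uses twelve.

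### D. Decentralized Implementation

Under the assumptions of Section II-C, no master node is needed. Suppose $\hat P$ divides $p$ and $q$, and give each node a $1/\hat P$ slice of the coordinates of every sub-vector. Each node encodes its slice for all nodes, and an all-to-all exchange assembles the coded inputs. A second exchange gives each node one slice of all outputs, which it decodes as a Reed–Solomon word.

In an error-free iteration, each node sends at most $2(p+q)$ numbers per layer and receives at most as many, independently of $t$. The corresponding bandwidth term in [1, Theorem 3] is $(6t+3)(p+q)$. Encoding, checking and decoding take $O(\hat P(p+q))$ operations per node, which is $o(pq)$ when $\hat P=o(\min(p,q))$. The cost is in latency: each exchange uses $\hat P-1$ messages per node, whereas CodeNet uses logarithmically many rounds.

The stored matrices are also values of one trigonometric polynomial. A node found to be damaged can therefore be rebuilt by interpolation from $K_1$ intact nodes.

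## V. Discussion and Conclusions

CodeNet's redundancy can be reduced from order $t\sqrt P$ to order $t+\sqrt P$, and no further among linear strategies. Its use of separate redundancy for the two passes turns out to be asymptotically necessary at high rate.

Two cases remain unresolved. First, for linear strategies that are not matched block strategies, we prove the product law only to first order in $r/P$.

Second, our bounds do not meet for large $\hat P$. For even $n$, use arbitrary distinct angles in $[0,2\pi)$ and set
$$a_k=f_{n/2}(\theta_k)\otimes f_2(P\theta_k/2),\qquad b_k=f_m(n\theta_k/2).$$
The frequency differences of the first encoder are $\nu+\nu'P/2$, with integers $|\nu|<n/2$ and $|\nu'|\le1$. Those of the second are $\nu''n/2$, with $|\nu''|<m$. These sets meet only at $0$, so the feedforward argument of Section IV-C applies to both passes. It gives thresholds at most $3P/2+n/2-1$ and $3P/2-n/2$. For $\hat P\ge2P$, the optimum over matched block strategies thus lies between $\sqrt{P(2P-1)}$ and $3P/2+n/2-1$.

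The lower bounds do not cover randomized checks, extra rounds or several products per node. We have not analyzed rounding errors, or the faulty encoders and decoders of Error Model 2 in [1].

## Appendix A. Proof of the Product Law

A *code* is a subspace of $\mathbb R^{\hat P}$. Words are multiplied componentwise, and the product of two codes is the span of the products of their words. Put
$$\mathcal A=\{(a_k^Tv)_k:v\in\mathbb R^n\},\qquad \mathcal B=\{(b_k^Tu)_k:u\in\mathbb R^m\},\qquad \mathcal C=\mathcal A\mathcal B .$$
A node with $a_k=0$ or $b_k=0$ stores and returns only zeros. Giving it nonzero coefficient vectors cannot raise a threshold. We may therefore assume that $\mathcal A$ and $\mathcal B$ each contain a word with no zero entry.

We use one published result and two lemmas, which are proved after the theorem. A code of full support is *indecomposable* if it is not a direct sum of nonzero codes with disjoint supports.

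**Kneser's theorem for codes** [13, Theorem 3.3 and Lemma 2.7]. *Over any field, if a product $\mathcal X\mathcal Y$ has full support and is indecomposable, then $\dim\mathcal X\mathcal Y\ge\dim\mathcal X+\dim\mathcal Y-1$.*

For a space $\mathcal S$ of operators and a subspace $X$, write $\mathcal SX$ for the span of all $Sx$ with $S\in\mathcal S$ and $x\in X$.

**Lemma 1.** *Let $\mathcal S,\mathcal T$ be spaces of operators on a finite-dimensional real vector space, each containing an invertible operator. Suppose $ST=TS$ for all $S\in\mathcal S$ and $T\in\mathcal T$. If $\dim\mathcal S\mathcal TY\ge\rho\dim Y$ for every subspace $Y\subseteq X$, then*
$$\dim\mathcal SX\cdot\dim\mathcal TX\ge\rho\,(\dim X)^2.$$

**Lemma 2.** *We have $\dim\mathcal C=P$. Let $F_0$ be the span of the words of $\mathcal C\mathcal A$ of weight at most $s_f$, and let $0\ne c\in\mathcal C$.*

*(a) $c\mathcal A\not\subseteq F_0$.*

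*(b) If $c\mathcal A\subseteq F'\subseteq\mathcal C\mathcal A$ and the code $F'$ is supported within a set $I$, then $s_f\le|I|-\dim F'$.*

*The same statements hold with $\mathcal B$ and $s_b$.*

**Proof of Theorem 2(i).** First suppose $\hat P<2P$. The *rate* of a nonzero code is its dimension divided by the size of its support. Let $\mathcal C_1\subseteq\mathcal C$ be a subcode of maximum rate. Its rate is at least $P/\hat P>1/2$.

Choose a nonzero subcode $X\subseteq\mathcal C_1$ that minimizes $\dim X\mathcal C/\dim X$. Write $w=\dim X$ and $v=\dim X\mathcal C$. Comparing $X$ with $\mathcal C_1$ gives
$$\frac vw\le\frac{|\operatorname{supp}\mathcal C_1|}{\dim\mathcal C_1}\le\frac{\hat P}P<2. \tag{3}$$
Apply Lemma 1 to multiplication by $\mathcal A$ and by $\mathcal B$, with $\rho=v/w$. It gives
$$\dim X\mathcal A\cdot\dim X\mathcal B\ge vw. \tag{4}$$

Split $X\mathcal C$ into indecomposable summands. Their supports partition $\operatorname{supp}X$. Let $J_1,J_2,\dots$ be the supports of size at least two, let $J$ be their union, and put $I=\operatorname{supp}X\setminus J$.

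*Claim: some nonzero $c\in X$ vanishes on $J$.*

Let $w_i\le g_i$ be the dimensions of the restrictions of $X$ and $\mathcal C$ to $J_i$. The summand on $J_i$ is the product of these restrictions. It is indecomposable, so it is not all of $\mathbb R^{J_i}$. By Kneser's theorem its dimension $v_i$ satisfies
$$w_i+g_i-1\le v_i\le|J_i|-1.$$
If the claim fails, then $w\le\sum_iw_i$, and (3) gives
$$\sum_i(w_i+g_i-1)\le v<2\sum_iw_i .$$
Hence $g_i-1<w_i$ for some $i$. For this $i$ we have $g_i=w_i$ and $|J_i|\ge2g_i$.

Now pass to the subcode of $\mathcal C_1$ that vanishes on $J_i$. This loses at most $g_i$ dimensions and removes at least $2g_i$ coordinates from the support. Since $\mathcal C_1$ has rate above $1/2$, the subcode is nonzero and has strictly higher rate. This contradiction proves the claim.

Let $F'$ consist of the words of $X\mathcal A$ that vanish on $J$. It contains $c\mathcal A$ and is supported within $I$. Multiplication by a nowhere-zero word of $\mathcal B$ embeds $(X\mathcal A)|_J$ in $(X\mathcal C)|_J$, which has dimension $v-|I|$. Therefore
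$$\dim F'\ge\dim X\mathcal A-v+|I|.$$
Lemma 2(b) gives $v-s_f\ge\dim X\mathcal A$. Likewise $v-s_b\ge\dim X\mathcal B$. Using $v\le\hat P$, then (4), then (3), we obtain
$$\frac{K_fK_b}{\hat P^2}=\Big(1-\frac{s_f}{\hat P}\Big)\Big(1-\frac{s_b}{\hat P}\Big)\ge\Big(1-\frac{s_f}v\Big)\Big(1-\frac{s_b}v\Big)\ge\frac wv\ge\frac P{\hat P}.$$

Finally, suppose $\hat P\ge2P$. If one threshold is at least $2P$, we are done, since the other is at least $P$. Otherwise keep only $2P-1$ nodes and apply the case just proved. ∎

**Proof of Theorem 2(ii).** After deleting $s-1$ nodes, it suffices to treat $s=1$. Choose $h\in(\mathcal C\mathcal A)^\perp$ whose support is the whole support of that code. Choose $h'\in(\mathcal C\mathcal B)^\perp$ in the same way.

If $h_k=0$, the $k$-th unit vector lies in $\mathcal C\mathcal A$, hence in $F_0$. So $hc=0$ implies $c\mathcal A\subseteq F_0$. By Lemma 2(a), multiplication by $h$ is injective on $\mathcal C$. It is then injective on $\mathcal A$, because $\mathcal B$ contains a nowhere-zero word. Similarly, multiplication by $h'$ is injective on $\mathcal B$.

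Since $\dim\mathcal C=mn$, we have $\dim\mathcal A=n$ and $\dim\mathcal B=m$, and the product map $\mathcal A\otimes\mathcal B\to\mathcal C$ is injective. Thus $h\mathcal A$ and $h'\mathcal B$ are subspaces of $\mathcal C^\perp$ of dimensions $n$ and $m$.

Suppose they share two independent words $ha=h'b$ and $ha'=h'b'$. Then $h(ab'-a'b)=0$, so $ab'=a'b$. This contradicts the injectivity of the product map. Hence $r=\dim\mathcal C^\perp\ge m+n-1$. ∎

**Proof of Lemma 1.** Build a chain $0=X_0\subsetneq X_1\subsetneq\dots\subsetneq X_\ell=X$, choosing each $X_i\subseteq X$ to minimize
$$\kappa_i=\frac{\dim\mathcal SX_i-\dim\mathcal SX_{i-1}}{\dim X_i-\dim X_{i-1}}.$$
Then $\kappa_1\ge1$. Also $\kappa_i\le\kappa_{i+1}$, since otherwise $X_{i+1}$ would have been a better choice than $X_i$. Let $d_i,\beta_i,\gamma_i$ be the increments at step $i$ of $\dim X_i$, $\dim\mathcal TX_i$ and $\dim\mathcal S\mathcal TX_i$.

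Fix $i$, and put $\psi(Y)=\dim\mathcal SY-\kappa_i\dim Y$. This function is submodular, because $\mathcal S(Y+Y')=\mathcal SY+\mathcal SY'$ and $\mathcal S(Y\cap Y')\subseteq\mathcal SY\cap\mathcal SY'$. By commutativity, it is invariant under invertible $T\in\mathcal T$. By the choice of $X_i$,
$$\psi(Y')\ge\psi(X_{i-1})=\psi(X_i)\qquad\text{whenever }X_{i-1}\subseteq Y'\subseteq X_i.$$

Let $Y\supseteq\mathcal TX_{i-1}$, and let $T\in\mathcal T$ be invertible. Then $Y\cap TX_i=TY'$ for such a $Y'$, so
$$\psi(Y+TX_i)\le\psi(Y)+\psi(X_i)-\psi(Y')\le\psi(Y).$$
The space $\mathcal T$ is spanned by its invertible elements. Starting from $Y=\mathcal TX_{i-1}$ and adding the spaces $TX_i$ one at a time gives $\psi(\mathcal TX_i)\le\psi(\mathcal TX_{i-1})$. That is, $\gamma_i\le\kappa_i\beta_i$.

By hypothesis, the partial sums of $\gamma_i-\rho d_i$ are nonnegative. The weights $1/\kappa_i$ are positive and nonincreasing, so summation by parts gives
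$$\dim\mathcal TX=\sum_i\beta_i\ge\sum_i\frac{\gamma_i}{\kappa_i}\ge\rho\sum_i\frac{d_i}{\kappa_i}.$$
Multiply by $\dim\mathcal SX=\sum_i\kappa_id_i$ and apply the Cauchy–Schwarz inequality. ∎

**Proof of Lemma 2.** Consider matrices $W$ whose blocks vanish outside their top-left entry, and vectors $x$ whose sub-vectors vanish outside their first entry. The top-left entries of the stored matrices form a word $c$. Because the strategy is matched, $c$ ranges over $\mathcal C$. The first entries of the coded inputs form a word $a$ ranging over $\mathcal A$, and those of the outputs form $ca$. All other output entries are zero.

Every forward decoder thus induces a linear map sending $ca$ to $Wx$, and all these maps agree on $\mathcal C\mathcal A$. For any set of at most $s_f$ nodes, some decoder ignores that set. So the common map vanishes on $F_0$.

If $W\ne0$, then $Wx\ne0$ for some such $x$, whence $c\mathcal A\not\subseteq F_0$. This proves (a). It also shows that $W\mapsto c$ is injective, so $\dim\mathcal C=P$.

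A systematic basis of $F'$ consists of words of weight at most $|I|-\dim F'+1$. By (a), this number exceeds $s_f$, which proves (b). ∎

## Appendix B. Proof of the Bounds for All Linear Strategies

Transposing $W$ exchanges the two passes, so each forward statement below has a backward counterpart.

A forward decoder is a tuple of matrices $D_k$ satisfying
$$\sum_kD_k\,U_kWV_k^T\,A_k=W\quad\text{for all }W. \tag{5}$$
Equivalently,
$$\sum_k\langle V_kv,A_kx\rangle D_kU_ku=\langle v,x\rangle u\quad\text{for all }u,v,x.$$
This condition is unchanged when the families $(V_k)$ and $(A_k)$ are exchanged. Hence $W\mapsto(U_kWA_k^T)_k$ is injective, as is $W\mapsto(U_kWV_k^T)_k$. This symmetry is where the rank-one update enters.

Let $\mathbb S=(\mathbb R^{p\times q})^{\hat P}$, with the entrywise inner product. Let $Z$, $Z_f$ and $Z_b$ be the orthogonal complements of
$$\{(U_kWV_k^T)_k\},\qquad\{(U_kWA_k^T)_k\},\qquad\{(B_kWV_k^T)_k\},$$
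respectively. Each of these three spaces has dimension $Ppq$. Consequently,
$$\dim Z=\dim Z_f=\dim Z_b=rpq,\qquad \sum_k(p-\operatorname{rank}B_k)\le rp,\qquad \sum_k(q-\operatorname{rank}A_k)\le rq. \tag{6}$$

Let $F\subseteq(\mathbb R^p)^{\hat P}$ be the span of all forward output tuples, and let $\mathcal H_f=F^\perp$ be the space of forward parity checks. Define $\mathcal H_b\subseteq(\mathbb R^q)^{\hat P}$ likewise. A tuple $h$ lies in $\mathcal H_f$ exactly when
$$\sum_k\langle h_k,U_ku\rangle\langle V_kv,A_kx\rangle=0\quad\text{for all }u,v,x.$$
Thus, for $h\in\mathcal H_f$, $g\in\mathcal H_b$ and all $x,\delta$,
$$\big(h_k(A_kx)^T\big)_k\in Z,\quad \big(h_k(V_kx)^T\big)_k\in Z_f,\quad \big((B_k\delta)g_k^T\big)_k\in Z,\quad \big((U_k\delta)g_k^T\big)_k\in Z_b. \tag{7}$$

We need a Singleton-type lemma, again proved after the theorem.

**Lemma 3.** *For every nonempty set $I$ of nodes, the subspace*
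$$\{h\in\mathcal H_f: B_k^Th_k=0\text{ for all }k\in I\}$$
*has codimension at least $p\,s_f(1-2r/|I|)$ in $\mathcal H_f$.*

**Proof of Theorem 3(i).** If $r\ge P/27$, the bound follows from $s_f+s_b\le2r$. Assume $r<P/27$.

*Step 1: Checks with large support.* Apply Lemma 3 to the finitely many sets $I$ with $|I|\ge\hat P/2$. A generic subspace $\mathcal H_f'\subseteq\mathcal H_f$ of dimension $\lceil ps_f(1-4r/\hat P)\rceil$ meets each of the resulting subspaces trivially. So every nonzero $h\in\mathcal H'_f$ has $B_k^Th_k\ne0$ at more than $\hat P/2$ nodes.

Similarly, choose $\mathcal H_b'\subseteq\mathcal H_b$ of dimension $\lceil qs_b(1-4r/\hat P)\rceil$ whose nonzero elements have $A_k^Tg_k\neq0$ at more than $\hat P/2$ nodes. Put
$$\chi=\frac{\dim\mathcal H_f'}p+\frac{\dim\mathcal H_b'}q-r .$$
Since $s_f,s_b\le r$,
$$s_f+s_b-r-8r^2/P\ \le\ \chi\ \le\ r.$$
It suffices to prove $\chi\le19r^2/P$, and we may assume $\chi>0$.

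*Step 2: The overlap of the two passes.* For generic $\Gamma_0\in\mathbb R^{nq\times q}$ and $\Delta_0\in\mathbb R^{mp\times p}$, the square matrices $\bar A_k=A_k\Gamma_0$ and $\bar B_k=B_k\Delta_0$ have the same ranges as $A_k$ and $B_k$, for every $k$.

Consider pairs $(H,G)\in\mathbb S^2$ such that each of the $q$ columns of $H$, taken across the nodes, lies in $\mathcal H_f'$, and each of the $p$ rows of $G$ lies in $\mathcal H_b'$. These pairs form a space of dimension $(\chi+r)pq$. By (7), the tuple $(H_k\bar A_k^T-\bar B_kG_k)_k$ lies in $Z$. Hence there is a space of such pairs, of dimension $\chi pq$, on which
$$H_k\bar A_k^T=\bar B_kG_k\quad\text{for all }k. \tag{8}$$

Write $^+$ for the Moore–Penrose inverse. For a pair in this space define
$$\xi_k=\bar B_k^+H_k+(I-\bar B_k^+\bar B_k)G_k(\bar A_k^+)^T
=G_k(\bar A_k^+)^T+\bar B_k^+H_k(I-\bar A_k^+\bar A_k). \tag{9}$$
The two expressions agree by (8). They give
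$$\bar B_k\xi_k=\bar B_k\bar B_k^+H_k,\qquad \xi_k\bar A_k^T=G_k\bar A_k\bar A_k^+.$$
Here $\bar B_k\bar B_k^+$ and $\bar A_k\bar A_k^+$ are the orthogonal projections onto the ranges of $B_k$ and $A_k$. By Step 1, a nonzero pair therefore has $\xi_k\ne0$ at more than $\hat P/2$ nodes. In particular, the tuples $\xi$ form a subspace $X\subseteq\mathbb S$ of dimension $\chi pq$.

*Step 3: Each side expands $X$ only a little.* Let $\mathcal S$ be spanned by the identity and the operators $\xi\mapsto(\xi_k(V_k\Gamma)^T)_k$, for $\Gamma\in\mathbb R^{nq\times q}$. Let $\mathcal T$ be spanned by the identity and the operators $\xi\mapsto(U_k\Delta\,\xi_k)_k$, for $\Delta\in\mathbb R^{mp\times p}$. The two families act on opposite sides, so they commute with each other.

For $\xi\in X$, the first expression in (9) writes $\xi_k(V_k\Gamma)^T$ as $\bar B_k^+H_k(V_k\Gamma)^T$ plus a matrix with columns in $\ker\bar B_k$. By (7), the tuple of first terms lies in a fixed linear image of $Z_f$. By (6), the tuple of second terms lies in a fixed space of dimension at most $rpq$. Including $X$ itself, we get
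$$\dim\mathcal SX\le(2r+\chi)pq\le3rpq.$$
The second expression in (9) gives $\dim\mathcal TX\le3rpq$ in the same way.

*Step 4: The two sides together expand every subspace.* Let $0\ne\xi\in X$. Choose $y\in\mathbb R^p$ and $z\in\mathbb R^q$ such that $\lambda_k=y^T\xi_kz$ is nonzero whenever $\xi_k\ne0$. Taking $\Delta=uy^T$ and $\Gamma=vz^T$ sends $\xi$ to $(\lambda_kU_kuv^TV_k^T)_k$.

Thus $\mathcal S\mathcal T\operatorname{span}(\xi)$ contains $(\lambda_k\widetilde W_k)_k$ for every $W$. Fewer than $\hat P/2$ of the $\lambda_k$ vanish, so its dimension is at least
$$(P-\hat P/2)\,pq=(P-r)\,pq/2.$$
Every subspace of $X$ has dimension at most $\chi pq$. Lemma 1 therefore applies with $\rho=(P-r)/(2\chi)$, and gives $9r^2\ge\chi(P-r)/2$. Hence
$$\chi\le\frac{18r^2}{P-r}\le\frac{19r^2}P. \qquad∎$$

**Proof of Theorem 3(ii).** By symmetry it suffices to prove $3r\ge n$. Fix a forward decoder $D$, and put $\tau_k=\operatorname{rank}D_k$. Since $s_f\ge1$, another decoder ignores node $k$. The rows of the difference of the two decoders are parity checks. So the projection of $\mathcal H_f$ onto node $k$ has dimension at least $\tau_k$.

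By (5), the matrices $D_k\widetilde W_k$ determine $W$. Hence $\sum_k(p-\tau_k)\le rp$. Call node $k$ *strong* if $\tau_k\ge p/2$, and *weak* otherwise. Then $\sum_{\text{weak}}\tau_k\le rp$.

List the strong nodes as $k_1,\dots,k_\ell$. Put $Y_0=\mathbb R^{nq}$ and $Y_i=Y_{i-1}\cap\ker A_{k_i}$. The restriction of $W$ to $Y_\ell$ is determined by the matrices $D_k\widetilde W_k$ of the weak nodes. Thus $mp\dim Y_\ell\le rpq$, and in particular $\dim Y_\ell\le rq$.

Let $Z_i\subseteq Z$ be the span of the tuples $(h_k(A_kx)^T)_k$ with $h\in\mathcal H_f$ and $x\in Y_i$. These spaces decrease with $i$. The space $Z_i$ vanishes at node $k_i$, whereas the projection of $Z_{i-1}$ onto that node has dimension at least $\frac p2(\dim Y_{i-1}-\dim Y_i)$. Summing over $i$ gives
$$rpq\ge\dim Z_0\ge\tfrac p2(nq-rq),$$
which is $3r\ge n$. ∎

**Proof of Lemma 3.** Write $s=s_f$. We may assume $s\ge1$ and $|I|>2r$, so that $|I|\ge s$. Let $E_k$ be the range of $B_k$, placed at node $k$, and let $E_J=\bigoplus_{k\in J}E_k$ for $J\subseteq I$.

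Let $\sigma$ send $y\in E_I$ to the functional $\langle\cdot,y\rangle$ on $\mathcal H_f$. Its kernel is $E_I\cap F$, and its rank $d$ is the codimension we must bound.

Choose $s$ nodes of $I$ greedily, each time maximizing the increase in the dimension of the image under $\sigma$. The increases are nonincreasing and sum to at most $d$. Let $J$ be the first $s-1$ chosen nodes. Then, for every $k\in I$, the space $\sigma(E_k)$ has dimension at most $d/s$ modulo $\sigma(E_J)$.

Take a decoder $D$ that ignores $J$. Suppose $y\in E_k$ and $\sigma(y)=\sigma(y')$ for some $y'\in E_J$. Then $y-y'$ lies in $F$ and is supported on at most $s$ nodes. All decoders agree on $F$, and one of them ignores these nodes. Hence $D_ky=D(y-y')=0$. It follows that $D_k$ has rank at most $d/s$ on $E_k$.

Now consider the matrices $W$ such that $\widetilde W_k=0$ for $k\notin I$ and $\widetilde W_k$ has columns in $E_k$ for $k\in I$. By (6), they form a space of dimension at least
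$$\big(P-(\hat P-|I|)-r\big)pq=(|I|-2r)\,pq.$$
By (5), each is determined by $(D_k\widetilde W_k)_{k\in I}$, which ranges over a space of dimension at most $|I|\,q\,d/s$. Comparing the two dimensions proves the lemma. ∎

## Appendix C. A Code for Fixed Weights

**Proof of Theorem 4.** Put $Q=h^2$, $n'=n/h$ and $N=(Q+1)^h$. Index the $m=Q^h$ block rows by $\beta\in\{0,\dots,Q-1\}^h$. Index the block columns by pairs $(j,i)$ with $1\le j\le h$ and $0\le i<n'$. Let $e_j$ be the unit vectors of $\mathbb Z^h$. For $\gamma\in\{0,\dots,Q\}^h$, write
$$[\gamma]=\sum_j\gamma_j(Q+1)^{j-1}\in\{0,\dots,N-1\}.$$

Arrange the blocks in $h$ arrays, and add one array of weighted sums:
$$T^{(j)}_{\gamma,i}=W_{\gamma-e_j,\,(j,i)}\quad(1\le j\le h),\qquad T^{(0)}_{\gamma,i}=\sum_{j=1}^h\gamma_j\,T^{(j)}_{\gamma,i}.$$
A block whose row index is out of range is zero. Every weight block can now be read in two ways:
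$$W_{\beta,(j,i)}=T^{(j)}_{\beta+e_j,\,i}=T^{(0)}_{\beta+e_j,\,i}-\sum_{l=1}^h\beta_l\,T^{(l)}_{\beta+e_j,\,i}. \tag{10}$$
In the first, the choice of array depends only on the block column. In the second, the coefficients depend only on the block row.

Define
$$\widetilde W(z)=\sum_{l=0}^h\sum_{\gamma,i}T^{(l)}_{\gamma,i}\,z^{\,n'(lN+[\gamma])+i},\qquad
\tilde x(z)=\sum_{j,i}x_{(j,i)}\,z^{-n'[e_j]-i},\qquad
\tilde\delta(z)=\sum_\beta\delta_\beta\,z^{-n'[\beta]} .$$
The exponents in $\widetilde W(z)$ are distinct. Each node uses the values of these three expressions at its own nonzero real point.

In each of $\widetilde W(z)\tilde x(z)$ and $\widetilde W(z)^T\tilde\delta(z)$, the exponents lie in the interval $[-n'N,\,(h+1)n'N)$. Thus any $(h+2)n'N$ outputs determine all coefficients by interpolation.

The coefficient of $z^{n'(jN+[e_j])+i}$ in $\widetilde W(z)^T\tilde\delta(z)$ is
$$\sum_\beta\big(T^{(j)}_{\beta+e_j,i}\big)^T\delta_\beta=(W^T\delta)_{(j,i)}.$$
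The coefficient of $z^{n'(lN+[\beta])}$ in $\widetilde W(z)\tilde x(z)$ is
$$y^{(l)}_\beta=\sum_{j,i}T^{(l)}_{\beta+e_j,i}\,x_{(j,i)} ,$$
and (10) gives $(Wx)_\beta=y^{(0)}_\beta-\sum_{l=1}^h\beta_l\,y^{(l)}_\beta$. So both products are recovered linearly.

Finally, $P=hn'Q^h$, and therefore
$$\frac{(h+2)n'N}P=\Big(1+\frac2h\Big)\Big(1+\frac1{h^2}\Big)^h\le\Big(1+\frac2h\Big)e^{1/h}. \qquad∎$$
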